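# The Square-Root Boundary of Posterior Inference for Banded Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many functionals of a covariance matrix can receive valid credible intervals from one posterior. The data are $n$ Gaussian vectors of dimension $p$. Their covariance has known bandwidth $k$ and eigenvalues bounded away from zero and infinity. Suppose that $N$ functionals with $s\ge2$ bounded derivatives are specified in advance, $k=o(n^{1-1/s})$ and $\log p=o(n^{1/2})$. We prove that every such family admits a data-dependent distribution with asymptotically correct coverage, uniformly where the gradients do not degenerate, if and only if $\min(N,k)=o(n^{1/2})$. Below this boundary, a post-processed inverse-Wishart posterior satisfies a Bernstein–von Mises theorem with the efficient variance. When $\min(N,k)/n^{1/2}\to\infty$, there is a family for which the worst-case coverage of equal-tailed intervals tends to zero under every prior and every post-processing function. We also find the minimax convergence rate for the least favourable family of $N$ functionals. Finally, we consider conditional means given at most $k+1$ variables, with $p>2k$ and $k=o(n)$. The unprocessed inverse-Wishart posterior has correct coverage and the root-$n$ rate for them. A posterior concentrated on well-conditioned banded matrices can have both properties only if $k=o(n^{1/2})$.

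## 1 Introduction

In this paper, we determine when a single posterior for a banded covariance matrix can supply valid intervals for many functionals. Much of the appeal of posterior sampling is that one set of draws can be reused. An interval for a partial correlation or a forecast is read off by evaluating that quantity on each draw.

Lee, Lee and Lee (2020) made this practical for banded covariances. They sample from the conjugate inverse-Wishart posterior and map each draw to a banded matrix. The resulting *post-processed posterior* is nearly minimax in the spectral norm. The method is related to posterior projection (Dunson and Neelon 2003). It has since been developed for sparse covariances (Lee and Lee 2021) and conditional mean operators (Lee, Lee and Lee 2021).

High-dimensional interval estimation was a main motivation for the method. However, the coverage theorem of Lee, Lee and Lee (2020) keeps $p$ fixed, assumes the Bernstein–von Mises property, and measures coverage under another posterior. They close by asking where the boundary of the post-processing idea lies.

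Two lines of work come closest to this question. For unstructured covariances, Gao and Zhou (2016) proved Bernstein–von Mises theorems for functionals under specific priors. With the Wishart prior, their result for entries of the precision matrix requires $p=o(n^{1/2})$. In contrast, a single functional of smoothness $s$ can be estimated efficiently in dimension $o(n^{1-1/s})$ after a bias correction tailored to it (Koltchinskii and Zhilova 2021; Koltchinskii and Li 2023). Posterior draws of a given functional can also be corrected (Yiu et al. 2023). These results leave open whether a better prior, or a better post-processing function, could correct all functionals at once.

There are known warnings. Stein (1959) showed that the flat-prior posterior fails for the squared length of a normal mean. The false confidence theorem (Balch, Martin and Ferson 2019; Martin 2024) shows that probabilistic inferences can favour some false hypotheses. Bickel and Ritov (2003) and Ritov et al. (2014) studied limits of plug-in and Bayesian methods in infinite-dimensional models. To our knowledge, the threshold at which every posterior must fail for smooth functionals with non-degenerate gradients has not been identified.

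We locate this threshold. Consider $N$ functionals fixed in advance, under the eigenvalue and smoothness assumptions of Section 2, with $k=o(n^{1-1/s})$ and $\log p=o(n^{1/2})$.

1. Correct asymptotic coverage is attainable for every such family if and only if $N\wedge k=o(n^{1/2})$. A post-processed posterior attains it with the Cramér–Rao variance of the banded model. If $(N\wedge k)/n^{1/2}\to\infty$, then for some family every method has worst-case coverage tending to zero, however wide its equal-tailed intervals are.
2. For the least favourable family, the best rate at which one posterior can converge for each of the functionals is
$$n^{-1/2}+\min\Big[\frac kn,\Big\{\frac{\log_+(N/n^{1/2})}{n}\Big\}^{1/2}\Big].$$
3. The boundary $k=o(n^{1/2})$ already applies to conditional means when $p>2k$. Beyond it, no posterior concentrated on well-conditioned banded matrices combines correct coverage with the root-$n$ rate. The unprocessed inverse-Wishart posterior does combine them. Thus imposing a true structural restriction, by any method, destroys a property that the initial posterior had.

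The first two results hold for every covariance graph model, with the maximum degree in place of $k$.

The reason for the boundary is as follows. A valid posterior must fluctuate by about $n^{-1/2}$ in each direction that it is asked about. Within one row of the matrix there can be $N\wedge k$ such directions. Their squared fluctuations shift a curved functional by $(N\wedge k)/n$. Separate estimators can subtract this shift, but values computed from a common matrix cannot.

Section 2 constructs the post-processed posterior. Section 3 states the results on convergence rates, intervals and conditional means, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Post-Processed Posterior

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors, and let $\mathbb X_n=(X_1,\dots,X_n)^T$. Let $G$ be a known graph on $\{1,\dots,p\}$ with maximum degree $d\ge1$. Write $\mathcal S$ for the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For bandwidth $k<p$, the edges are the pairs with $0<|i-j|\le k$, so that $k\le d\le 2k$. The complete graph gives the unstructured model.

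We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$\mathcal B(L)=\{\Sigma\in\mathcal S: L^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le L\}.$$
Fix $M\ge2$. The parameter space is $\mathcal B=\mathcal B(M)$, and we set $\mathcal B^+=\mathcal B(2M)$.

Fix an integer $s\ge2$ and a constant $K\ge5M$. Let $\mathcal F$ be the class of functionals $\phi$ that are $C^s$ on a neighbourhood of $\mathcal B^+$ in $\mathcal S$ and satisfy
$$|\phi^{(l)}(\Sigma)[H_1,\dots,H_l]|\le K\|H_1\|\cdots\|H_l\|\qquad(1\le l\le s,\ \Sigma\in\mathcal B^+,\ H_i\in\mathcal S).$$
We take $K$ large enough, depending only on $M$ and $s$, that $\mathcal F$ contains the entries of $\Sigma$ and $\Sigma^{-1}$, the correlations, the partial correlations and the conditional means
$$cm_{i,J,x}(\Sigma)=\Sigma_{iJ}\Sigma_{JJ}^{-1}x,\qquad i\notin J,\ \|x\|=1.$$
Section S.6 verifies this. The functionals of interest form a non-random family $F\subset\mathcal F$ with at most $N$ members, where $N=\infty$ is allowed. All of $p$, $G$, $F$ and $N$ may depend on $n$. The construction uses the following condition.

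**A1.** (Dimension condition) $d=o(n^{1-1/s})$ and $\log p=o(n^{1/2})$.

For $\Gamma\in\mathcal B^+$, let $\langle H,H'\rangle_\Gamma=\operatorname{tr}(\Gamma^{-1}H\Gamma^{-1}H')/2$ be the Fisher inner product. Let $\Pi_\Gamma$ be the orthogonal projection of the symmetric matrices onto $\mathcal S$ in this inner product. Then $B=\Pi_I$ is the usual banding operation. Set $d_*=d+\log p$ and
$$n_0=\Big\lceil n\max\Big\{\Big(\frac{d_*}{n^{1-1/s}}\Big)^{1/2},\frac1{\log n}\Big\}\Big\rceil,\qquad
\gamma_n=\begin{cases}N/n^{1/2}+n_0/n,&N\le n^{1/2},\\ \{1+\log(N/n^{1/2})\}^{1/2},&N>n^{1/2}.\end{cases}$$

Under A1, $n_0=o(n)$. We hold out $s$ blocks of $n_0$ observations, and use them only to choose the post-processing function. Let $S^{(0)},\dots,S^{(s-1)}$ be their uncentred sample covariances. Put $\hat\Sigma=B(S^{(0)})$ if this matrix is in $\mathcal B^+$, and $\hat\Sigma=I$ otherwise. Put $Y_l=B(S^{(l)})-\hat\Sigma$ for $1\le l<s$. The remaining $n_1=n-sn_0$ observations are the rows of a matrix $X$.

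**Step 1.** (Initial posterior) Draw
$$W\sim IW_p(p^{-2}I+X^TX,\ 2p+2+n_1),$$
where $IW_p(\Lambda,\nu)$ has density proportional to $|W|^{-\nu/2}\exp\{-\operatorname{tr}(W^{-1}\Lambda)/2\}$. This is the posterior under the proper prior $IW_p(p^{-2}I,2p+2)$.

**Step 2.** (Post-processing) Let $f_1(W)=\Pi_{\hat\Sigma}W$ if this matrix is in $\mathcal B^+$, and $f_1(W)=I$ otherwise. For $\phi\in F$, define the corrected value
$$T_\phi(W)=\phi(\hat\Sigma)+\phi'(\hat\Sigma)[\Pi_{\hat\Sigma}W-\hat\Sigma]+\sum_{l=2}^{s-1}\frac1{l!}\phi^{(l)}(\hat\Sigma)[Y_1,\dots,Y_l].\tag{1}$$
For finite $N$, let $f_2(W)$ be a measurable minimizer, over the compact set $\mathcal B^+$, of
$$\mathcal L(\Gamma)=\max_{\phi\in F}|\phi(\Gamma)-T_\phi(W)|+\gamma_nd_*^{-1/2}\|\Gamma-f_1(W)\|.\tag{2}$$
Return $\Sigma=f_2(W)$ if $\gamma_n\le d/n^{1/2}$, and $\Sigma=f_1(W)$ otherwise.

We denote the conditional law of $\Sigma$ by $\pi^{pp}(\cdot\mid\mathbb X_n)$. Formula (1) adapts the sample-split Taylor estimator of Koltchinskii and Li (2023) to a posterior draw. Its $N$ values need not come from any one covariance matrix, and (2) searches for a matrix that nearly reproduces all of them. Adjusting a fit towards specified targets is also the idea of targeted likelihood (van der Laan and Rubin 2006).

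## 3 Properties of Post-Processed Posterior

A *procedure* is any Markov kernel $Q(\cdot\mid\mathbb X_n)$ on symmetric matrices, supported where the functionals under study are defined. It may depend on $F$. This covers every pair of a prior and a post-processing function, as well as empirical Bayes, bootstrap and fiducial distributions. We write $P_{\Sigma_0}$ for the joint law of the data and a draw $\Sigma\sim Q(\cdot\mid\mathbb X_n)$. Stochastic orders refer to this law.

### 3.1 Minimax Convergence Rates

A procedure has *rate $\delta_n$ on $F$* if $\phi(\Sigma)-\phi(\Sigma_0)=O_P(\delta_n)$ along every sequence of pairs $(\Sigma_0,\phi)\in\mathcal B\times F$. Since the sequence is arbitrary, this requirement is uniform. With $\log_+=\max(\log,0)$, define
$$r_n=n^{-1/2}+\min\Big[\frac dn,\Big\{\frac{\log_+(N/n^{1/2})}{n}\Big\}^{1/2}\Big].$$

**Theorem 3.1.** *Suppose A1 holds. For every $F\subset\mathcal F$ with at most $N$ members, $\pi^{pp}$ has rate $r_n$ on $F$. Its draws also satisfy $\|\Sigma-\Sigma_0\|=O_P\{(d_*/n)^{1/2}\}$ uniformly over $\mathcal B$.*

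**Theorem 3.2.** *Suppose $d\le n$. There is a family $F\subset\mathcal F$ of at most $N$ polynomials of degree at most two such that*
$$\inf_Q\ \sup_{\Sigma_0\in\mathcal B,\ \phi\in F}P_{\Sigma_0}\{|\phi(\Sigma)-\phi(\Sigma_0)|\ge c\,r_n\}\ge\frac14,$$
*where $c>0$ is an absolute constant.*

Under A1, each functional taken alone has rate $n^{-1/2}$. The second term of $r_n$ is therefore the cost of computing all answers from a common matrix. It changes the rate only when both $N$ and $d$ are of larger order than $n^{1/2}$.

### 3.2 Interval Estimation

The Cramér–Rao variance of $\phi$ in the constrained model is
$$v_\phi(\Sigma_0)=\sup\{\phi'(\Sigma_0)[H]^2:H\in\mathcal S,\ \langle H,H\rangle_{\Sigma_0}\le1\}.$$
A sequence of pairs $(\Sigma_0,\phi)\in\mathcal B\times F$ is *regular* if $\liminf v_\phi(\Sigma_0)>0$. A procedure is *calibrated on $F$* if, along every regular sequence,
$$Q\{\phi(\Sigma)\le\phi(\Sigma_0)\mid\mathbb X_n\}\xrightarrow{d}\mathrm{Uniform}(0,1).$$
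This says that posterior quantiles are asymptotically correct confidence limits at all levels. It requires neither normality nor any convergence rate. The equal-tailed credible interval of level $1-\alpha$ is
$$I_\phi=\big\{z:Q\{\phi(\Sigma)\le z\mid\mathbb X_n\}\ge\alpha/2,\ \ Q\{\phi(\Sigma)\ge z\mid\mathbb X_n\}\ge\alpha/2\big\}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Suppose A1 holds, $F\subset\mathcal F$ has at most $N$ members, and $N\wedge d=o(n^{1/2})$. Along any regular sequence, put $v=v_\phi(\Sigma_0)$ and*
$$\hat\phi=\phi(\Sigma_0)+\phi'(\Sigma_0)[\Pi_{\Sigma_0}(X^TX/n_1-\Sigma_0)].$$
*Then $(n/v)^{1/2}\{\hat\phi-\phi(\Sigma_0)\}\xrightarrow{d}N(0,1)$ and*
$$\sup_{z\in\mathbb R}\Big|\pi^{pp}\big[(n/v)^{1/2}\{\phi(\Sigma)-\hat\phi\}\le z\mid\mathbb X_n\big]-\Phi(z)\Big|\xrightarrow{P}0.$$
*In particular, $\pi^{pp}$ is calibrated on $F$. The interval $I_\phi$ has coverage tending to $1-\alpha$ and length $\{2\Phi^{-1}(1-\alpha/2)+o_P(1)\}(v/n)^{1/2}$.*

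When $d=o(n^{1/2})$, we may take $N=\infty$ and $F=\mathcal F$. The projection $f_1$ then serves all smooth functionals. For larger $d$, any $o(n^{1/2})$ of them can still be served. The next theorem shows that no method does better.

**Theorem 3.4.** *If $\limsup(N\wedge d)/n^{1/2}>0$, there are families $F\subset\mathcal F$ of at most $N$ polynomials of degree at most two on which no procedure is calibrated. Consequently, under A1, every sequence of families of at most $N$ members of $\mathcal F$ admits a calibrated procedure if and only if $N\wedge d=o(n^{1/2})$.*

Well beyond the boundary, coverage is lost completely, and this happens near every interior parameter.

**Theorem 3.5.** *Let $n\ge4$, and suppose that $\mathcal B$ contains the spectral-norm ball in $\mathcal S$ with centre $\Sigma_*$ and radius $n^{-1/2}$. There is a family $F\subset\mathcal F$ of $N\wedge d$ quadratic polynomials with the following property. For every procedure and every $\alpha\in(0,1)$, some $\Sigma_0$ in this ball and some $\phi\in F$ satisfy $v_\phi(\Sigma_0)\ge M^{-2}$ and*
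$$P_{\Sigma_0}\{\phi(\Sigma_0)\in I_\phi\}\le C\Big\{\frac{n^{1/2}}{\alpha(N\wedge d)}\Big\}^{1/2},$$
*where $C$ depends only on $M$.*

Theorem 3.5 places no restriction on the length of the intervals. Tempering or inflating a posterior therefore cannot even make it conservative. The theorem concerns uniform frequentist coverage, and does not conflict with coverage on average over a prior.

### 3.3 Conditional Means

The families in Theorems 3.4 and 3.5 are constructed for the proofs. We now show that the same boundary governs the conditional mean, the functional used for prediction by Lee, Lee and Lee (2020).

Let $G$ be the band graph of bandwidth $k$. Let $F_{cm}$ consist of all $cm_{i,J,x}$ such that $\|x\|=1$ and $J$ is an interval of at most $k+1$ indices, all smaller than $i$. Call a procedure *banded* if its draws are positive definite and
$$\sup_{\Sigma_0\in\mathcal B}P_{\Sigma_0}\{\Sigma\notin\mathcal B(L)\}\to0\quad\text{for some constant }L.$$
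This includes the posterior of every prior on $\mathcal B(L)$. It also includes every posterior on $k$-banded covariances, post-processed or not, that is uniformly consistent in the spectral norm.

**Theorem 3.6.** *Suppose $p\ge2k+1$, $k=o(n)$ and $\log p=o(n^{1/2})$.*

*(a) The unprocessed posterior $IW_p(p^{-2}I+\mathbb X_n^T\mathbb X_n,\,2p+2+n)$ is calibrated and has rate $n^{-1/2}$ on $F_{cm}$.*

*(b) A banded procedure with these two properties exists if and only if $k=o(n^{1/2})$.*

*(c) If a banded procedure has rate $\delta_n=o(k/n)$ on $F_{cm}$, there is a regular sequence along which $P_{\Sigma_0}\{\phi(\Sigma_0)\in I_\phi\}\to0$ for every fixed $\alpha\in(0,1)$. When $k/n^{1/2}\to\infty$, this applies to every banded procedure with rate $n^{-1/2}$.*

The obstruction comes from the zeros themselves. They force an identity among regression coefficients, equation (S8) below, which unconstrained draws need not obey.

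## 4 Conclusion

For well-conditioned Gaussian covariances with a known band and dimensions satisfying A1, we have found the boundary of the post-processing idea for interval estimation. One posterior can be calibrated for any $N$ smooth functionals exactly when $N\wedge k=o(n^{1/2})$. Inside the boundary, post-processing the conjugate posterior is efficient. Outside it, no prior or post-processing function works for every family. For wide bands, Theorem 3.3 suggests dividing the functionals into groups of size $o(n^{1/2})$ and post-processing the same initial draws separately for each group.

The map $f_1$ requires one well-conditioned linear system per draw. The minimization defining $f_2$ is generally non-convex, and we do not claim that it can be solved in polynomial time. That question, and the case of an unknown bandwidth, remain open.

## Supplementary Material

In Sections S.1 and S.2, constants depend only on $M$, $s$ and $K$. Asymptotic statements there assume A1 and hold along arbitrary sequences $(\Sigma_0,\phi)\in\mathcal B\times F$.

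### S.1 Preliminary lemmas

For $\Gamma\in\mathcal B^+$, define $\mathcal K_\Gamma H=B(\Gamma^{-1}H\Gamma^{-1})$ on $\mathcal S$. This operator is self-adjoint for the Frobenius inner product, with spectrum in $[(2M)^{-2},(2M)^2]$. The normal equations give $\Pi_\Gamma H=\mathcal K_\Gamma^{-1}B(\Gamma^{-1}H\Gamma^{-1})$ for every symmetric $H$. Using the identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, we obtain
$$\|\Pi_\Gamma H\|_F\le C\|H\|_F,\qquad\|(\Pi_\Gamma-\Pi_{\Gamma'})H\|_F\le C\|\Gamma-\Gamma'\|\,\|H\|_F.\tag{S1}$$

Let $Z$ be a standard Gaussian vector in $(\mathcal S,\|\cdot\|_F)$. We use two published bounds.

- Theorem 1.1 of Bandeira and van Handel (2016) gives $E\|Z\|\le Cd_*^{1/2}$.
- Let an $a\times b$ matrix have independent standard normal entries. Its largest singular value exceeds $a^{1/2}+b^{1/2}+t$ with probability at most $e^{-t^2/2}$. For $a\ge b$, the same bound holds for the event that its smallest singular value is below $a^{1/2}-b^{1/2}-t$ (Davidson and Szarek 2001, Theorem II.13).

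**Lemma S.1.** *Let $x_1,\dots,x_m$ be independent $N_p(0,\Sigma_0)$ vectors with $\Sigma_0\in\mathcal B$. Let $w_i$ be constants with $|w_i|\le7/m$, and put $U=\sum_iw_i(x_ix_i^T-\Sigma_0)$.*

*(a) If $\ell$ is linear and $|\ell(H)|\le\kappa\|H\|_F$, then $E\ell(U)^2\le C\kappa^2/m$ and*
$$P\{|\ell(U)|>C\kappa(t/m)^{1/2}\}\le2e^{-t}\qquad(0<t\le m).$$

*(b) If $d_*\le m$, $\Gamma\in\mathcal B^+$ and $\psi$ is a seminorm on $\mathcal S$, then $E\psi(\Pi_\Gamma U)\le Cm^{-1/2}E\psi(Z)$. In particular, $E\|\Pi_\Gamma U\|\le C(d_*/m)^{1/2}$.*

*Proof.* Diagonalization gives $\ell(U)=\sum_{i,j}w_i\mu_j(z_{ij}^2-1)$, with independent standard normal $z_{ij}$ and $\sum_j\mu_j^2\le M^2\kappa^2$. Part (a) follows by computing the variance and applying Bernstein's inequality.

For (b) we decouple, as in Levina and Vershynin (2012). Put $y_i=\Gamma^{-1}x_i$, and let $y_i'$ be independent copies. The vectors $a_i=(y_i+y_i')/\sqrt2$ and $b_i=(y_i-y_i')/\sqrt2$ are independent and Gaussian, with a common covariance $\Lambda$ of bounded norm. Since $y_iy_i^T-y_i'y_i'^T=a_ib_i^T+b_ia_i^T$, Jensen's inequality gives
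$$E\psi(\Pi_\Gamma U)\le E\psi(D),\qquad D=\mathcal K_\Gamma^{-1}B\Big\{\sum_iw_i(a_ib_i^T+b_ia_i^T)\Big\}.$$

For each vertex, take the principal submatrix of $m^{-1}\sum_ib_ib_i^T$ indexed by that vertex and its neighbours. Let $\tau$ be the largest norm of these $p$ submatrices. The singular value bound and a union bound give $E\tau^{1/2}\le C\{1+(d_*/m)^{1/2}\}\le C$.

Given the $b_i$, the matrix $D$ is centred Gaussian. Let $H\in\mathcal S$ and $H'=\mathcal K_\Gamma^{-1}H$. Each row of $H'$ is supported on a vertex and its neighbours, so
$$\operatorname{var}\{\operatorname{tr}(HD)\mid b\}=4\sum_iw_i^2\,b_i^TH'\Lambda H'b_i\le\frac C{m^2}\sum_i\|H'b_i\|^2\le\frac{C\tau}m\|H\|_F^2 .$$
Conditionally on the $b_i$, the matrix $(C\tau/m)^{1/2}Z$ is therefore distributed as $D$ plus an independent centred Gaussian matrix. Jensen's inequality gives $E\{\psi(D)\mid b\}\le(C\tau/m)^{1/2}E\psi(Z)$. Taking expectations proves (b). ∎

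Define $\ell_\phi(H)=\phi'(\Sigma_0)[\Pi_{\Sigma_0}H]$. By (S1), $|\ell_\phi(H)|\le C\|H\|_F$.

**Lemma S.2.** *The initial draw can be realized as*
$$W=\Sigma_0+U+(\operatorname{tr}V-1)\Sigma_0+\Xi,\qquad U=X^TVX-(\operatorname{tr}V)\Sigma_0,\tag{S2}$$
*where the positive definite matrix $V$ is independent of the data, $P(\|V\|\le7/n_1)\to1$, and $|\operatorname{tr}V-1|+\|\Xi\|_F=O_P(1/n)$.*

*Let $U'$ come from a second, conditionally independent draw, and let $U_0=X^TX/n_1-\Sigma_0$. Along a regular sequence, with $v=v_\phi(\Sigma_0)$,*
$$(n/v)^{1/2}\big(\ell_\phi(U_0),\ \ell_\phi(U-U_0),\ \ell_\phi(U'-U_0)\big)\xrightarrow{d}N_3(0,I).\tag{S3}$$

*Proof.* Write $m=n_1$. Let $\tilde V^{-1}$ be an $(m+p)$-dimensional Wishart matrix with identity scale and $2m+p+1$ degrees of freedom, independent of the data. Let $R$ be the matrix obtained by stacking $X$ above $p^{-1}I_p$. By Muirhead (1982, Theorem 3.2.11), $(R^T\tilde VR)^{-1}$ is conditionally Wishart with $m+p+1$ degrees of freedom and scale $(R^TR)^{-1}$. Thus $W=R^T\tilde VR$ has the law required in Step 1.

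Let $V$ be the leading $m\times m$ block of $\tilde V$. By the same theorem, $V^{-1}$ is Wishart with $2m+1$ degrees of freedom and identity scale. Equation (S2) holds with
$$\Xi=p^{-1}(X^T\tilde V_{12}+\tilde V_{21}X)+p^{-2}\tilde V_{22}.$$
The inverse-Wishart moments (von Rosen 1988) are $E\tilde V=I/m$ and
$$\operatorname{cov}(\tilde v_{ij},\tilde v_{i'j'})=\frac{2\delta_{ij}\delta_{i'j'}+m(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})}{(m+1)m^2(m-2)}.\tag{S4}$$
They give $E\|X^T\tilde V_{12}\|_F^2\le Cp^2/m^2$ and $E\|\tilde V_{22}\|_F\le E\operatorname{tr}\tilde V_{22}=p/m$. They also give $E(\operatorname{tr}V-1)^2\le C/m^2$. The singular value bound gives $P(\|V\|\le7/m)\to1$, because $(\sqrt2-1)^2>1/7$. This proves the first part.

The Marchenko–Pastur law of ratio $1/2$ has inverse second moment $8$. Together with the bound on $\|V\|$, this gives $m\operatorname{tr}V^2\to2$ in probability. Put $A=V-I/m$, and define $A'$ likewise for the second draw. Then $m\|A\|_F^2\to1$ and $\operatorname{tr}A\to0$ in probability. Applying (S4) conditionally on $A'$ gives $m\operatorname{tr}(AA')\to0$ in probability.

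Fix $(t_0,t_1,t_2)\ne0$, and let $c_1,\dots,c_m$ be the eigenvalues of $t_0I/m+t_1A+t_2A'$. We have shown that $\max_i|c_i|=O_P(1/n)$ and $n\sum_ic_i^2\to t_0^2+t_1^2+t_2^2$ in probability. Condition on $A$ and $A'$. The law of $X$ is invariant under left multiplication by orthogonal matrices. Hence the corresponding linear combination of the coordinates in (S3) is distributed as
$$(n/v)^{1/2}\sum_ic_i\,\ell_\phi(x_ix_i^T-\Sigma_0),$$
with independent $x_i\sim N_p(0,\Sigma_0)$.

Write $\ell_\phi=\langle A_\phi,\cdot\rangle_{\Sigma_0}$, where $A_\phi\in\mathcal S$ and $\langle A_\phi,A_\phi\rangle_{\Sigma_0}=v$. Then $\ell_\phi(x_ix_i^T-\Sigma_0)$ is a centred Gaussian quadratic form with variance $v$ and fourth moment at most $15v^2$. Lyapunov's theorem and the Cramér–Wold device give (S3). ∎

By the same invariance, given $V$ and the held-out data, $U$ is a weighted sum as in Lemma S.1. Its weights are the eigenvalues of $V$. Below we always apply that lemma to $U$ conditionally, on the event $\|V\|\le7/n_1$. In particular, $\ell_\phi(U)=O_P(n^{-1/2})$.

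Put $\rho=(d_*/n_0)^{1/2}$ and $\Delta=\Sigma_0-\hat\Sigma$. The definition of $n_0$ gives $\rho\le n^{-1/(2s)}(n_0/n)^{1/2}$. Therefore, for large $n$,
$$n^{1/2}\rho^s\le n_0/n\le\gamma_n,\qquad\rho\log n\le n_0/n.\tag{S5}$$
Lemma S.1(b) shows that $\hat\Sigma=B(S^{(0)})$ with probability tending to one, and that $\|\Delta\|+\max_l\|Y_l\|=O_P(\rho)$.

**Lemma S.3.** *If $\gamma_n\le d/n^{1/2}$, then*
$$\max_{\phi\in F}|T_\phi(W)-\phi(\Sigma_0)-\ell_\phi(U)|=O_P(\gamma_nn^{-1/2}).$$

*Proof.* Put $E_i=Y_i-\Delta=B(S^{(i)}-\Sigma_0)$ and $\hat\ell_\phi(H)=\phi'(\hat\Sigma)[\Pi_{\hat\Sigma}H]$. Expand $\phi(\Sigma_0)$ around $\hat\Sigma$ in the convex set $\mathcal B^+$, subtract the expansion from (1), and telescope. Uniformly in $\phi$,
$$T_\phi(W)-\phi(\Sigma_0)=\hat\ell_\phi(W-\Sigma_0)+\sum_{l=2}^{s-1}\frac1{l!}\sum_{i=1}^l\phi^{(l)}(\hat\Sigma)[Y_1,\dots,Y_{i-1},E_i,\Delta,\dots,\Delta]+O(\|\Delta\|^s).$$
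Since $\Pi_{\hat\Sigma}\Sigma_0=\Sigma_0$, we have $|\hat\ell_\phi(\Sigma_0)|\le KM$. By (S1) and (S2), $\hat\ell_\phi(W-\Sigma_0)=\hat\ell_\phi(U)+O_P(1/n)$ uniformly in $\phi$. By (S1) and the bound on $\phi''$,
$$|(\hat\ell_\phi-\ell_\phi)(H)|\le C\|\Delta\|\,\|H\|_F.$$

Given blocks $0,\dots,i-1$, the term indexed by $(l,i)$ is a linear functional of $S^{(i)}-\Sigma_0$. Its norm relative to $\|\cdot\|_F$ has a bound of order $O_P(\rho)$ that does not depend on $\phi$.

For large $n$ we have $\log(2N)\le(1\vee\gamma_n^2)\log n=o(n_0)$, where the last step uses $\gamma_n\le d/n^{1/2}$ and A1. Apply Lemma S.1(a) conditionally, with a union bound over $F$, to the terms indexed by $(l,i)$ and to $(\hat\ell_\phi-\ell_\phi)(U)$. The maximum in the statement is then
$$O_P\big[\rho\{\log(2N)/n_0\}^{1/2}+\rho^s+n^{-1}\big]=O_P\big\{(1\vee\gamma_n)\rho\,n^{-1/2}\log n+\rho^s+n^{-1}\big\}.$$
The result follows from (S5). ∎

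### S.2 Proofs of Theorems 3.1 and 3.3

Both theorems follow from one expansion.

**Proposition S.4.** *Under A1, a draw from $\pi^{pp}$ satisfies $\|\Sigma-\Sigma_0\|=O_P\{(d_*/n)^{1/2}\}$ and*
$$\phi(\Sigma)=\phi(\Sigma_0)+\ell_\phi(U)+O_P\{\min(\gamma_nn^{-1/2},\,d/n)\}+o_P(n^{-1/2}).\tag{S6}$$

*Proof.* We first treat $f_1$. By (S1), (S2) and Lemma S.1(b), $\|\Pi_{\hat\Sigma}W-\Sigma_0\|=O_P\{(d_*/n)^{1/2}\}$. Hence $f_1(W)=\Pi_{\hat\Sigma}W$ with probability tending to one. Taylor's formula, (S1) and Lemma S.1(a) give
$$\phi\{f_1(W)\}-\phi(\Sigma_0)=\phi'(\Sigma_0)[\Pi_{\hat\Sigma}U]+O_P(d_*/n)=\ell_\phi(U)+O_P(\rho n^{-1/2}+d_*/n).$$
Since $\log p=o(n^{1/2})$, this proves the proposition when $\gamma_n>d/n^{1/2}$.

Now suppose $\gamma_n\le d/n^{1/2}$. Choose $g_\phi\in\mathcal S$ such that $\operatorname{tr}(g_\phi H)=\phi'(\Sigma_0)[H]$ on $\mathcal S$. Then $\|g_\phi\|_F\le K$. Put $\nu(H)=\max_{\phi\in F}|\operatorname{tr}(g_\phi H)|$. We claim that there is a random $H\in\mathcal S$ with
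$$\nu(\Pi_{\Sigma_0}U-H)=O_P(\gamma_nn^{-1/2}),\qquad\|H\|_F^2=O_P\{(N\wedge n^{1/2})/n\}.\tag{S7}$$
This matrix is used only in the analysis, so it may depend on $\Sigma_0$.

If $N\le n^{1/2}$, let $H$ be the Frobenius projection of $\Pi_{\Sigma_0}U$ onto the span of the $g_\phi$. The first quantity in (S7) is zero. The second bound follows by applying Lemma S.1(a) to each of at most $N$ orthonormal coordinates.

If $N>n^{1/2}$, consider the seminorm
$$\psi(Y)=\min_{H\in\mathcal S}\{\nu(Y-H)+\gamma_nn^{-1/4}\|H\|_F\}$$
and the set $\mathcal C=\{Y\in\mathcal S:\nu(Y)\le2K\gamma_n\}$. We use an argument familiar from discrepancy theory (Gluskin 1989). By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$P(Z\in\mathcal C)\ge(1-e^{-2\gamma_n^2})^N\ge\exp(-2Ne^{-2\gamma_n^2})\ge\exp(-2n^{1/2}).$$
Let $h(Z)$ be the Frobenius distance from $Z$ to $\mathcal C$. This function is 1-Lipschitz, so Gaussian concentration gives $P\{h(Z)=0\}\le\exp[-\{Eh(Z)\}^2/2]$. It follows that $Eh(Z)\le2n^{1/4}$ and $E\psi(Z)\le(2K+2)\gamma_n$. By Lemma S.1(b), $\psi(\Pi_{\Sigma_0}U)=O_P(\gamma_nn^{-1/2})$. A minimizing $H$ satisfies (S7).

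In both cases, $(N\wedge n^{1/2})/n\le\gamma_nn^{-1/2}\le d/n$. Hence $\Sigma_0+H\in\mathcal B^+$ with probability tending to one, and $\|\Sigma_0+H-f_1(W)\|=O_P\{(d_*/n)^{1/2}\}$. On that event, Taylor's formula gives
$$\max_{\phi\in F}|\phi(\Sigma_0+H)-\phi(\Sigma_0)-\ell_\phi(U)|\le\nu(\Pi_{\Sigma_0}U-H)+K\|H\|_F^2=O_P(\gamma_nn^{-1/2}).$$
Combining this with Lemma S.3, we obtain
$$\mathcal L\{f_2(W)\}\le\mathcal L(\Sigma_0+H)=O_P(\gamma_nn^{-1/2}).$$
The second term of (2) now gives the spectral bound. The first term and Lemma S.3 give (S6). ∎

*Proof of Theorem 3.1.* Apply Proposition S.4. We have $\ell_\phi(U)=O_P(n^{-1/2})$ and $\min(\gamma_nn^{-1/2},d/n)\le2r_n$ for large $n$. ∎

*Proof of Theorem 3.3.* For large $n$,
$$\min(\gamma_n,d/n^{1/2})\le(N\wedge d)/n^{1/2}+n_0/n\to0.$$
Since $\hat\phi=\phi(\Sigma_0)+\ell_\phi(U_0)$, equation (S6) gives
$$\zeta:=(n/v)^{1/2}\{\phi(\Sigma)-\hat\phi\}=(n/v)^{1/2}\ell_\phi(U-U_0)+o_P(1).$$
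Let $\zeta'$ be the same quantity for a second draw, and put $G_n(z)=P(\zeta\le z\mid\mathbb X_n)$. Following Hoeffding (1952), we use (S3) to obtain
$$E\{G_n(z)-\Phi(z)\}^2=P(\zeta\le z,\zeta'\le z)-2\Phi(z)P(\zeta\le z)+\Phi(z)^2\to0.$$
Monotonicity of $G_n$ and continuity of $\Phi$ give $\sup_z|G_n(z)-\Phi(z)|\to0$ in probability.

The first coordinate of (S3) gives the limit law of $\hat\phi$. Finally,
$$\pi^{pp}\{\phi(\Sigma)\le\phi(\Sigma_0)\mid\mathbb X_n\}=\Phi\big[(n/v)^{1/2}\{\phi(\Sigma_0)-\hat\phi\}\big]+o_P(1),$$
which is asymptotically uniform. The claims about $I_\phi$ follow from the convergence of the quantiles of $G_n$. ∎

### S.3 Proof of Theorem 3.2

We first collect the facts used in all the lower bounds. Fix a vertex $q$ of degree $d$ and a set $J$ of $m\le d$ of its neighbours. The value of $m$ is chosen in each proof. For $u\in\mathbb R^J$, padded with zeros, put $H_u=e_qu^T+ue_q^T$, and write $H_j=H_{e_j}$. Unless stated otherwise, $\theta=\theta(\Sigma)=\Sigma_{Jq}\in\mathbb R^J$. All polynomials in $\theta$ used below belong to $\mathcal F$ because $K\ge5M$.

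Appending a draw from $Q$ to the data does not change the Kullback–Leibler divergence $\mathrm{KL}$.

**(F1)** For $\Gamma,\Gamma'\in\mathcal B$, $\mathrm{KL}(P_\Gamma\|P_{\Gamma'})\le C_Mn\|\Gamma-\Gamma'\|_F^2$. For $\|u\|=1$ and $|t|\le1/2$,
$$\mathrm{KL}(P_{I+tH_u}\|P_I)=-\tfrac n2\log(1-t^2)\le nt^2.$$
Total variation is at most $(\mathrm{KL}/2)^{1/2}$. For the last pair of laws, it is below $1/5$ when $|t|=1/(4n^{1/2})$.

**(F2)** For probability measures $P,P'$ and any event $A$, $P(A)\log\{1/P'(A)\}\le\mathrm{KL}(P\|P')+\log2$.

**(F3)** If each of $m$ events has probability at least $1/4$, then with probability at least $1/8$ at least $m/8$ of them occur.

**(F4)** If $\{i,j\}$ is an edge and $\Sigma_0\in\mathcal B$, then $v_\phi(\Sigma_0)\ge M^{-2}\phi'(\Sigma_0)[e_ie_j^T+e_je_i^T]^2$.

*Proof of Theorem 3.2.* Write $r_n=(1+\mu)n^{-1/2}$, and let $\mu_0\ge1$ be a large absolute constant.

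Suppose $\mu\le\mu_0$. Take $m=1$, $F=\{\theta_j\}$ and $t=1/(4n^{1/2})$. By (F1), the error is at least $t/2$ with probability at least $2/5$ under one of $I$ and $I+tH_j$. This proves the claim in this case.

Suppose $\mu>\mu_0$. We use many linear functionals together with one sum of squares. A similar tension between individual counts and their total appears in Abowd et al. (2021). Set
$$m=\lfloor\mu n^{1/2}\rfloor\le d,\qquad t=\frac{\mu}{100n^{1/2}}\le\frac1{100},\qquad N'=\lfloor n^{1/2}e^{\mu^2}\rfloor-1\le N-1.$$

For a unit vector $w\in\mathbb R^m$, consider the spherical cap $\{u:u^Tw\ge t^{1/2}/2\}$. Its uniform measure is at most $e^{-mt/8}\le e^{-\mu^2/1600}$ (Ball 1997, Lemma 2.2). Half-spaces in $\mathbb R^m$ have VC dimension $m+1$. For $N'$ independent uniform unit vectors, the largest deviation between the empirical and true measures of a half-space therefore has expectation at most $C(m/N')^{1/2}$ (Vershynin 2018, Theorem 8.3.23). Hence there are unit vectors $u_1,\dots,u_{N'}$ such that every such cap contains a fraction of them no larger than
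$$e^{-\mu^2/1600}+C\mu^{1/2}e^{-\mu^2/2}\le e^{-\mu^2/2000}.$$

Take $F=\{\|\theta\|^2\}\cup\{u_i^T\theta:i\le N'\}$, and define
$$A_i=\big\{|u_i^T\theta-t|<t/2,\ \ \big|\|\theta\|^2-t^2\big|<t/2\big\}.$$
On $A_i$ we have $0<\|\theta\|^2\le t$ and $u_i^T\theta/\|\theta\|\ge t^{1/2}/2$. Each matrix therefore lies in a fraction at most $e^{-\mu^2/2000}$ of the $A_i$.

Choose $i$ uniformly. Apply (F2) to the joint laws of $(i,\mathbb X_n,\Sigma)$ when the true covariance is $I+tH_{u_i}$ and when it is $I$. For large $\mu_0$,
$$\frac1{N'}\sum_iP_{I+tH_{u_i}}(A_i)\le\frac{10^{-4}\mu^2+\log2}{\mu^2/2000}\le\frac12.$$
Thus, for some $i$, one of $u_i^T\theta$ and $\|\theta\|^2$ has error at least $t/2\ge r_n/400$ with probability at least $1/4$ under $I+tH_{u_i}$. ∎

### S.4 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Work along a subsequence on which $m=\lfloor(N\wedge d)/2\rfloor\ge cn^{1/2}$ for some $c\in(0,1]$. For the other values of $n$, take $F=\{\sigma_{11}\}$. Put $\eta=c/32$ and $t=1/(4n^{1/2})$, and let $F$ consist of
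$$\phi_j^\pm=\eta\theta_j\pm\|\theta\|^2,\qquad j\in J.$$
By (F4), the pairs $(I,\phi_j^\pm)$ and $(I-tH_j,\phi_j^+)$ are regular for any choice of $j=j_n$. Suppose that $Q$ is calibrated. For each of these pairs, $P_{\Sigma_0}\{\phi(\Sigma)\le\phi(\Sigma_0)\}\to1/2$ uniformly in $j$.

At $I-tH_j$, the true value of $\phi_j^+$ is $-\eta t+t^2$, which is at most $-\eta t/2$ for large $n$. A draw with $\phi_j^+\le-\eta t/2$ has $\theta_j\le-t/2$. By (F1), for all $j$ and large $n$,
$$P_I(\theta_j\le-t/2)\ge\tfrac12-\tfrac15-o(1)\ge\tfrac14.$$
By (F3), the event $\|\theta\|^2\ge m/(512n)$ has $P_I$-probability at least $1/8$. On this event, the number of $j$ with $\eta|\theta_j|\ge\|\theta\|^2$ is at most
$$\eta^2/\|\theta\|^2\le512\eta^2n/m\le m/2.$$
It follows that $m^{-1}\sum_jP_I(\eta|\theta_j|<\|\theta\|^2)\ge1/16$.

On the other hand, $\phi_j^-\le\phi_j^+$, and both vanish at $I$. Uniformly in $j$,
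$$P_I(\eta|\theta_j|<\|\theta\|^2)\le P_I(\phi_j^-\le0)-P_I(\phi_j^+\le0)\to0.$$
This is a contradiction. The final assertion follows on combining this with Theorem 3.3. ∎

*Proof of Theorem 3.5.* Take $m=N\wedge d$, redefine $\theta=(\Sigma-\Sigma_*)_{Jq}$, and let $F$ consist of $\phi_j=\|\theta-e_j\|^2$ for $j\in J$. If $\alpha m<n^{1/2}$, the claim holds with $\Sigma_0=\Sigma_*$ and any $C\ge1$. Otherwise put
$$t=(\alpha mn^{1/2})^{-1/2}\le n^{-1/2},\qquad\Sigma_j=\Sigma_*+tH_j.$$
Then $\phi_j(\Sigma_j)=(1-t)^2$. By (F4), $v_{\phi_j}(\Sigma_j)\ge4(1-t)^2M^{-2}\ge M^{-2}$.

Let $A_j=\{\Sigma:\phi_j(\Sigma)\le(1-t)^2\}$. On $A_j$,
$$2\theta_j\ge\|\theta\|^2+2t-t^2\ge\|\theta\|^2+t\ge2t^{1/2}\|\theta\|.$$
Thus $\theta\ne0$ and $\theta_j^2\ge t\|\theta\|^2$. Every matrix therefore lies in at most $1/t$ of the sets $A_j$. For every data set, this gives $\sum_jQ(A_j\mid\mathbb X_n)\le1/t$.

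If $(1-t)^2\in I_{\phi_j}$, then $Q(A_j\mid\mathbb X_n)\ge\alpha/2$. So at most $2/(\alpha t)$ of the $m$ intervals contain $(1-t)^2$. For some $j$, the event $(1-t)^2\in I_{\phi_j}$ therefore has $P_{\Sigma_*}$-probability at most $2/(\alpha tm)$. By (F1),
$$P_{\Sigma_j}\{\phi_j(\Sigma_j)\in I_{\phi_j}\}\le\frac2{\alpha tm}+Ctn^{1/2}=(2+C)\Big(\frac{n^{1/2}}{\alpha m}\Big)^{1/2}.\qquad∎$$

### S.5 Proof of Theorem 3.6

*Part (a).* Take any sequence $(\Sigma_0,cm_{i,J,x})$, and put $\Psi=p^{-2}I+\mathbb X_n^T\mathbb X_n$. We write $ii\cdot J$ for a Schur complement. The partition formulas for the inverse-Wishart distribution give, conditionally on the data,
$$\Sigma_{ii\cdot J}\sim\Psi_{ii\cdot J}/\chi^2_{n+|J|+2},\qquad cm_{i,J,x}(\Sigma)\mid\Sigma_{ii\cdot J}\sim N\big(x^T\tilde\beta,\ \Sigma_{ii\cdot J}\,x^T\Psi_{JJ}^{-1}x\big),$$
where $\tilde\beta=\Psi_{JJ}^{-1}\Psi_{Ji}$.

Write column $i$ of $\mathbb X_n$ as $\mathbb X_J\beta_0+\varepsilon$, where $\mathbb X_J$ consists of the columns in $J$. Here $\|\beta_0\|\le M^2$, and $\varepsilon\sim N_n(0,\omega I)$ is independent of $\mathbb X_J$, with $\omega=(\Sigma_0)_{ii\cdot J}$. Put $\tau^2=\omega\,x^T(\Sigma_0)_{JJ}^{-1}x\in[M^{-2},M^2]$.

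Since $|J|=o(n)$, the submatrix of $\Psi/n-\Sigma_0$ indexed by $J\cup\{i\}$ has spectral norm $o_P(1)$. Hence the posterior distribution function of $n^{1/2}\{cm_{i,J,x}(\Sigma)-x^T\tilde\beta\}/\tau$ converges to $\Phi$ uniformly, in probability. Moreover,
$$x^T(\tilde\beta-\beta_0)=x^T\Psi_{JJ}^{-1}(\mathbb X_J^T\varepsilon-p^{-2}\beta_0).$$
Given $\mathbb X_J$, this is normal with mean $O_P(1/n)$ and variance $\{1+o_P(1)\}\tau^2/n$. Calibration and the rate $n^{-1/2}$ follow.

*An identity for banded matrices.* For the remaining parts, take $J=\{1,\dots,k\}$, $q=k+1$ and $r=2k+1$. Define
$$\beta=\Sigma_{JJ}^{-1}\Sigma_{Jq},\qquad a=\sigma_{rq}/\sigma_{qq},$$
and let $b$ be the coefficient of variable $q$ in the regression of variable $r$ on the variables in $J\cup\{q\}$. The functionals $a$, $b$ and $\beta_1,\dots,\beta_k$ all belong to $F_{cm}$.

A $k$-banded matrix has $\Sigma_{rJ}=0$, so $b=\sigma_{rq}/\Sigma_{qq\cdot J}$. On $\mathcal B(L)$ we therefore have
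$$b-a=bR^2,\qquad R^2=\beta^T\Sigma_{JJ}\beta/\sigma_{qq},\qquad L^{-2}\|\beta\|^2\le R^2<1.\tag{S8}$$

Put $H_r=e_qe_r^T+e_re_q^T$ and $\Sigma_*=I+H_r/4$. For $j\in J$ and $|t|\le1/4$, the matrix $\Sigma_*+tH_j$ has $\beta_j=t$, and the matrix $\Sigma_*+tH_r$ has $a=b=1/4+t$. These matrices lie in $\mathcal B$. By (F4), the corresponding pairs are regular.

*Part (b).* If $k=o(n^{1/2})$, apply Theorems 3.1 and 3.3 with $N=\infty$.

Conversely, suppose that $k\ge cn^{1/2}$ along a subsequence, and that a banded procedure is calibrated and has rate $n^{-1/2}$. By (F1), choose $t=c_1n^{-1/2}$ so that $P_{\Sigma_*-tH_j}$ and $P_{\Sigma_*}$ are within $1/5$ in total variation. Calibration of $\beta_j$ at $\Sigma_*-tH_j$ gives $P_{\Sigma_*}(\beta_j\le-t)\ge1/4$ for all $j$ and large $n$. By (F3), $\|\beta\|^2\ge kt^2/8$ with $P_{\Sigma_*}$-probability at least $1/8$. Since $b\to1/4$ in probability, (S8) gives a constant $c_2>0$ such that, for large $n$,
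$$P_{\Sigma_*}(b-a\ge c_2n^{-1/2})\ge1/9.\tag{S9}$$

Fix $h\in\mathbb R$. Put $z_h=1/4+hn^{-1/2}$, and let $P_h$ be the law under $\Sigma_*+hn^{-1/2}H_r$. By calibration, both $P_h(a\le z_h)$ and $P_h(b\le z_h)$ tend to $1/2$. On $\mathcal B(L)$, equation (S8) gives $a\le\max(b,0)$. So $b\le z_h$ implies $a\le z_h$ for large $n$, and $P_h(a\le z_h<b)\to0$. The divergence $\mathrm{KL}(P_{\Sigma_*}\|P_h)$ is bounded, so (F2) gives
$$P_{\Sigma_*}(a\le z_h<b)\to0\quad\text{for every fixed }h.\tag{S10}$$

By the rate assumption, choose $h_0$ such that $P_{\Sigma_*}(|a-1/4|\le h_0n^{-1/2})\ge17/18$ for large $n$. Cover $[-h_0,h_0+c_2]$ by a fixed finite grid of mesh $c_2/2$. By (S9), with probability at least $1/18$ some grid point $h$ satisfies $a\le z_h<b$. This contradicts (S10).

*Part (c).* Under $P_{\Sigma_*}$, both $a$ and $b$ equal $1/4+O_P(\delta_n)$, and $\delta_n\to0$. By (S8), $\|\beta\|^2=O_P(\delta_n)$. Put
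$$t=n^{-1/2}(n\delta_n/k)^{1/4}=o(n^{-1/2}).$$
The fraction of $j\in J$ with $\beta_j\ge t$ is at most $\min\{1,\|\beta\|^2/(kt^2)\}=o_P(1)$. Hence $P_{\Sigma_*}(\beta_j\ge t)\to0$ for some sequence $j=j_n$. By (F1), the same holds under $\Sigma_0=\Sigma_*+tH_j$, where $t$ is the true value of $\beta_j$. Markov's inequality gives
$$P_{\Sigma_0}(t\in I_{\beta_j})\le(2/\alpha)P_{\Sigma_0}(\beta_j\ge t)\to0.\qquad∎$$

### S.6 Smoothness of the examples

Let $\Sigma\in\mathcal B^+$, and let $E$ be a complex symmetric matrix with $\|E\|\le c_M$, where $c_M>0$ is small and depends only on $M$. By the Neumann series, every principal submatrix of $\Sigma+E$ has an inverse of norm at most $4M$. The diagonal entries of $\Sigma+E$ and of its inverse have real parts at least $1/(4M)$.

Each example in Section 2 is therefore holomorphic on this ball and bounded there by a constant $C_M$. For $\|H_i\|=1$, apply Cauchy's estimate to $\phi(\Sigma+\sum_{i\le l}z_iH_i)$ on the polydisc $|z_i|\le c_M/l$. This bounds the $l$th derivative by $C_M(l/c_M)^l$, which does not depend on $p$ or $G$.
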